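# The Limits of Regularized Density Estimation from Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A density can be estimated by minimizing a penalty over the distribution functions that fit $N$ samples to a tolerance $\delta$, and differentiating the minimizer. Magdon-Ismail and Atiya penalize the $K$-th derivative, $K\ge2$, and obtain a squared error $O((N^{-1}\log\log N)^{1-1/K})$. We ask how much can be gained from any other data-independent penalty. Consider distribution functions supported on $[0,1]$ whose $K$-th derivative is bounded by a sufficiently large constant. For $K/(K-1)<p\le\infty$ and $N^{-K/(2K-1)}\log N\ll\delta\ll1$, the best worst-case $L_p$ error of a convex penalty is of exact order

$$N^{-(K-1)/(2K-1)}+\delta^{(K-1+1/p)/K}.$$

Non-convex penalties gain at most a logarithmic factor. The optimum is attained by the fit with the *least mean* under a fixed, sufficiently large bound on the $K$-th derivative. At the original tolerance, this fit has the minimax mean integrated squared error rate, which the smoothest fit misses, and no penalty attains the minimax rate in $L_p$ for $p>2+1/(K-1)$.

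## 1 Introduction

We study density estimates obtained by differentiating a regularized fit to the sample distribution function. Let $D=\{x_1<\dots<x_N\}$ be an ordered i.i.d. sample from a distribution function $G$ with density $g$, and let $G_N$ be the sample distribution function. Write $\mathcal G$ for the set of continuously differentiable distribution functions on the real line. Magdon-Ismail and Atiya [9] consider the approximate interpolators

$$\mathcal H_D=\left\{H\in\mathcal G:\ \left|H(x_i)-\frac{i}{N+1}\right|\le\delta\ \text{ for all } i\right\},\tag{1}$$

with $\delta=\nu\sqrt{\log\log N/2N}$ and $\nu>1$. They select an $H\in\mathcal H_D$ that nearly minimizes $\|H^{(K)}\|_\infty$. When $G$ has $K$ bounded derivatives, they bound the squared error of $H'$ by $O((\log\log N/N)^{1-1/K})$, by way of a bound in the uniform norm. They also suggest other regularizers, such as those of Tikhonov type.

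The minimax rate for the mean integrated squared error (MISE) is the smaller quantity $N^{-(2K-2)/(2K-1)}$ [2]. The difference could be due to the analysis, to the penalty, or to the very principle of minimizing a penalty over (1). We show that the analysis is sharp. In $L_2$ the penalty is at fault, and it can be replaced by one that attains the minimax rate. In $L_p$ with $p>2+1/(K-1)$ the principle itself is at fault.

Section 2 describes the results and relates them to earlier work. Section 3 contains the statements and proofs, and section 4 comments on implementation.

## 2 Discussion of Results

Choosing the simplest estimate within a given distance of $G_N$ is known as the residual method or discrepancy principle; see Vapnik [15, ch. 7]. It has been analyzed for particular families of estimates. For kernel estimates, tolerances near $N^{-1/2}$ give bandwidths of the wrong order [5, 8, 11]. Proximity to $G_N$ is not in itself an obstacle, since there are rate-optimal density estimates whose integrals are within $o_P(N^{-1/2})$ of $G_N$ [1, 6]. Those estimates are not defined by minimizing a penalty over (1). We know of no earlier lower bound for this problem that covers all penalties.

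All our results concern the worst case over distribution functions supported on $[0,1]$ with $\|G^{(K)}\|_\infty\le A$, where $A$ is sufficiently large. At the tolerance of [9] with $\nu$ fixed, the $L_p$ error is $N^{-r+o(1)}$, with $r$ as follows.

| | $1\le p\le 2+\frac1{K-1}$ | $2+\frac1{K-1}<p\le\infty$ |
|---|---|---|
| smoothest interpolator | $\frac{K-1}{2K}$ | $\frac{K-1}{2K}$ |
| best penalty | $\frac{K-1}{2K-1}$ | $\frac{K-1+1/p}{2K}$ |
| best estimator (classical) | $\frac{K-1}{2K-1}$ | $\frac{K-1}{2K-1}$ |

The middle row is the main result. It reflects the fact that a minimizer responds to the data where it presses against an edge of the band (1). A smoothness penalty need not press against either edge. Minimizing the mean pushes $H$ against the upper edge, which is essentially a translate of $G_N$, and the translation disappears on differentiating. However, a distribution function starts at or above $G_N$ and ends at or below it, so it must somewhere pass through the middle of the band. This passage costs an error of order $\delta^{1-1/K}$ over a length $\delta^{1/K}$. We show that no penalty can reduce that cost by more than a logarithmic factor.

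The closest forerunner is the taut string of Davies and Kovac [4]. Its piecewise constant density attains the optimal rate away from the local extremes of $g$, which is where the string changes edges. Fitting $G_N$ from one side goes back to Grenander [7], and one-sided fits of extremal area are used in frontier estimation [12]. Our upper bound is global, holds for every $K\ge2$, has no superfluous logarithm, and needs neither a shape restriction nor a positive lower bound on $g$. Its proof uses a partition of Whitney type [13, ch. VI]. The lower bound combines the revealed preference argument of choice theory with a count of the kind used in hat guessing games [3].

## 3 Results

We use two standard theorems.

**Theorem 3.1** *For $y>0$, $P[\|G_N-G\|_\infty>y]\le2e^{-2Ny^2}$.*

PROOF: See [10]. ■

**Theorem 3.2** *For $k\ge8$ there is a subset of $\{0,1\}^k$ with at least $2^{k/8}$ elements, any two of which differ in at least $k/8$ places.*

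PROOF: See [14, lemma 2.9]. ■

Fix an integer $K\ge2$. By $\|f^{(K)}\|_\infty\le M$ we mean that $f^{(K-1)}$ exists and is $M$-Lipschitz on $\mathbf R$. Statements about $K$-th derivatives hold almost everywhere, and $\|\cdot\|_p$ is the norm of $L_p(\mathbf R)$. For an interval $I$, we write $|I|$ for its length, $f(I)$ for the increment of $f$ over it, and $\operatorname{osc}(f;I)=\sup_If-\inf_If$. Let

$$\mathcal G_K(A)=\{G\in\mathcal G:\ G(0)=0,\ G(1)=1,\ \|G^{(K)}\|_\infty\le A\}.$$

Throughout, the tolerance $\delta=\delta(N)$ is deterministic and satisfies

$$\delta\to0,\qquad \delta N^{K/(2K-1)}/\log N\to\infty.\tag{2}$$

This includes the tolerance of [9] for fixed $\nu$, and the Kolmogorov–Smirnov tolerances $\nu/\sqrt N$. Two lengths will recur:

$$h=N^{-1/(2K-1)},\qquad \ell=\delta^{1/K}.$$

By (2), $h/\ell\to0$ and $N\delta\to\infty$. Positive constants $c,C$ may change from line to line, and depend only on the fixed parameters of a statement. The meaning of "large $N$" may also depend on the sequence $\delta$, but never on $G$ or on the penalty.

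**Definition 3.3** *A penalty is a map $J$ from $\mathcal G$ to a totally ordered set. It may depend on $N,\delta,K,A$ and $p$, but not on the data. It is quasi-convex if*

$$J\big((H_1+H_2)/2\big)\le\max\{J(H_1),J(H_2)\}\quad\text{for all }H_1,H_2\in\mathcal G.$$

*Its error and its risk are*

$$\mathcal E_p(D,G)=\inf_{H_0\in\mathcal H_D}\ \sup\big\{\|H'-g\|_p:\ H\in\mathcal H_D,\ J(H)\le J(H_0)\big\},$$

$$R_p(J)=\sup_{G\in\mathcal G_K(A)}\big\langle\min\{1,\mathcal E_p(D,G)\}^2\big\rangle_D^{1/2}.$$

Here $\langle\cdot\rangle_D$ is the expectation over the data. Expectations and probabilities of non-measurable quantities are outer ones. When $J$ attains its minimum on $\mathcal H_D$, $\mathcal E_p$ is the supremum of the errors of the minimizers. Otherwise it is the limiting error of near-minimizers. Any fixed ordering used to break ties can be included in $J$.

If $\mathcal E_p(D,G)<\eta$, we call $H_0$ a *witness* when the supremum above is less than $\eta$. Taking, of two witnesses, the one with the smaller penalty shows that

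$$\mathcal E_p(D,G)<\eta\ \text{ and }\ \mathcal E_p(D,\tilde G)<\eta\quad\Longrightarrow\quad\|g-\tilde g\|_p<2\eta.\tag{3}$$

Monotonicity of $H$ gives the second of the following two elementary facts:

$$\left|G_N(x_i)-\frac i{N+1}\right|\le\frac1N,\qquad\|H-G_N\|_\infty\le\delta+\frac1N\ \text{ for }H\in\mathcal H_D.\tag{4}$$

**Lemma 3.4** *Let $I\subset I'$ be intervals with $|I|=r$ and $|I'|\le\lambda r$, and let $\|f^{(K)}\|_\infty\le M$. For $0\le i\le K$,*

$$\sup_{I'}|f^{(i)}|\le Cr^{-i}\left(\frac1r\int_I|f|+Mr^K\right),$$

*where $C$ depends only on $K$ and $\lambda$. If $f$ is nondecreasing and $i\ge1$, then $r^{-1}\int_I|f|$ may be replaced by $f(I)$.*

PROOF: Let $P$ be the Taylor polynomial of $f$ of degree $K-1$ at a point of $I$. On $I'$ we have $|(f-P)^{(i)}|\le M(\lambda r)^{K-i}$. Scaling and the equivalence of norms on polynomials give $\sup_{I'}|P^{(i)}|\le Cr^{-i-1}\int_I|P|$. These two bounds prove the first claim. For the second, subtract from $f$ its value at the left end of $I$. ■

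In particular, a bound on the $K$-th derivative of a distribution function gives a bound on its density.

**Lemma 3.5** *There is an absolute constant $c$ such that, for every closed interval $I$ and every $y>0$,*

$$P[\operatorname{osc}(G_N-G;I)>y]\le4\exp\left(-\frac{cNy^2}{G(I)+y}\right).$$

PROOF: We may assume $G(I)>0$. Let $n$ data points fall in $I$, let $F$ be $G$ conditioned on $I$, and let $F_n$ be the sample distribution function of those points. The increment of $G_N-G$ from the left end of $I$ to $x\in I$ is

$$\frac nN\big(F_n(x)-F(x)\big)+\left(\frac nN-G(I)\right)F(x).$$

By Bernstein's inequality, $|n/N-G(I)|\le y/4$ except with probability $2\exp(-cNy^2/(G(I)+y))$. Given such an $n\ge1$, theorem 3.1 bounds the first term uniformly by $y/4$, except with probability $2\exp(-N^2y^2/8n)$. Since $n\le N(G(I)+y)$, the lemma follows. ■

For the lower bounds, fix a smooth $\psi$ with compact support in $(0,1)$ and $\|\psi^{(K)}\|_\infty=1$. Then $|\psi|\le1$ and $|\psi'|\le1$. For $I=[t,t+w]$ put

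$$\psi_I(x)=w^K\psi\big((x-t)/w\big).$$

### 3.1 The Smoothest Interpolator

We first check that the rate in [9] is the true worst-case rate of the estimator proposed there, including the factor $\log\log N$, however ties are broken.

**Theorem 3.6 (Error of the smoothest interpolator)** *Fix $\epsilon\ge0$, assume (2) and $\delta\sqrt N\to\infty$, and let $A$ be sufficiently large in terms of $K$ and $\epsilon$. There are infinitely differentiable $G\in\mathcal G_K(A)$, depending on $N$, for which the following holds with probability tending to 1. Every $H\in\mathcal H_D$ with*

$$\|H^{(K)}\|_\infty\le\inf_{\tilde H\in\mathcal H_D}\|\tilde H^{(K)}\|_\infty+\epsilon$$

*satisfies $\int_{1/3}^{2/3}|H'-g|\ge c\,\delta^{1-1/K}$.*

PROOF: Fix a smooth distribution function $G_1$ supported on $[0,1]$, with positive density on $[1/3,2/3]$. Put $A_1=\|G_1^{(K)}\|_\infty$ and let $A\ge8A_1+4\epsilon$. Divide $[1/3,2/3]$ into equal cells $I$ whose length $w$ is as large as possible subject to $Aw^K\le\delta$. For large $N$,

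$$G=G_1+\frac A2\sum_I\psi_I$$

belongs to $\mathcal G_K(A)$ and is within $\delta/2$ of $G_1$. By theorem 3.1 and (4), $G_1\in\mathcal H_D$ with probability tending to 1. In that case $\|(H-G_1)^{(K)}\|_\infty\le2A_1+\epsilon\le A/4$.

Fix a smooth $\zeta$ with compact support in $(0,1)$, $\|\zeta\|_1=1$ and $\int\zeta\psi^{(K)}\ge3/4$. For a cell $I=[t,t+w]$, let $f(s)=2(H-G_1)(t+ws)/(Aw^K)$, so that $|f^{(K)}|\le1/2$. Integration by parts gives

$$\frac14\le\int\zeta\,(\psi-f)^{(K)}\le\|\zeta^{(K-1)}\|_\infty\int_0^1|\psi'-f'|.$$

Hence $\int_I|H'-g|\ge cw^K$. Summing over the $1/(3w)$ cells proves the theorem. ■

### 3.2 A Lower Bound for Every Penalty

Let $G_0$ be the Beta$(K,K)$ distribution function and let $A_0=\|G_0^{(K)}\|_\infty$. Its density $g_0$ is a multiple of $x^{K-1}(1-x)^{K-1}$ with maximum at least 1, so

$$g_0(x)\ge2\min\{x,1-x\}^{K-1}\quad\text{on }[0,1].\tag{5}$$

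**Theorem 3.7 (Lower bound for every penalty)** *Assume (2), $A\ge A_0+1$ and $1\le p\le\infty$. For large $N$ and every penalty $J$, there is a $G\in\mathcal G_K(A)$ such that, with probability at least $1/3$,*

$$\mathcal E_p(D,G)\ge c\left(N^{-\frac{K-1}{2K-1}}+\delta^{\frac{K-1+1/p}{K}}\,\lambda^{-(1-\frac1K)(1-\frac1p)}\right).\tag{6}$$

*Here $\lambda=1$ if $J$ is quasi-convex, and $\lambda=\log(1/\delta)$ otherwise. Consequently $R_p(J)$ obeys the same bound, with a smaller $c$.*

PROOF: It suffices to obtain the two terms separately. We begin with the second.

*A family of distributions.* If $J$ is quasi-convex, let $k=1$ and $\mathcal C=\{0,1\}$. Otherwise let $k=\lceil8\log_2(1/\delta)\rceil$ and take $\mathcal C\subset\{0,1\}^k$ from theorem 3.2, so that $|\mathcal C|\ge1/\delta$. Put

$$m=\left\lceil\left(\frac{16}{\delta k^{K-1}}\right)^{1/K}\right\rceil,\qquad L=\frac1m,\qquad w=\frac Lk.$$

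Then $m\to\infty$, $L\asymp\delta^{1/K}k^{1-1/K}$, and $c\delta\le w^{K-1}L\le\delta/16$.

Let $E_j=[jL,(j+1)L]$ for $0\le j<m$. Divide each of $E_1,\dots,E_{m-2}$ into cells $I_{j1},\dots,I_{jk}$ of length $w$. For $\theta=(\theta_1,\dots,\theta_{m-2})\in\Theta=\mathcal C^{m-2}$ define

$$G_\theta=G_0+\sum_{j,i}\theta_{ji}\psi_{I_{ji}}.$$

By (5), $G_\theta$ is strictly increasing on $[0,1]$ and belongs to $\mathcal G_K(A)$. It agrees with $G_0$ at the ends of every $E_j$. Put $\eta=\|\psi'\|_1w^{K-1}L^{1/p}/64$, which has the order of the second term in (6). For $\theta\ne\theta'$,

$$\|g_\theta-g_{\theta'}\|_p\ge8\eta,\qquad\|G_\theta-G_{\theta'}\|_\infty\le w^K\le\frac\delta{16}.\tag{7}$$

Also $(2L)^{1-1/p}\eta\le\delta/16$.

*A coupling.* Draw one uniform sample on $[0,1]$, with sample distribution function $U_N$. Let $D_\theta$ be its image under $G_\theta^{-1}$. This is a sample from $G_\theta$, with sample distribution function $G_N^\theta=U_N\circ G_\theta$.

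Let $\Omega_0$ be the event that $U_N(t)-t$ has oscillation at most $\delta/32$ on each interval $[G_0(jL),G_0((j+1)L)]$. By lemma 3.5, its complement has probability at most $4m\exp(-cN\delta^2/L)$. This tends to zero, because $k\le C\log N$ and (2) give $N\delta^2/(L\log N)\to\infty$.

Fix a uniform sample in $\Omega_0$. Call $\theta$ *good* if $\mathcal E_p(D_\theta,G_\theta)<\eta$. We show that at most half of the elements of $\Theta$ are good.

*The passage through the middle of the band.* Let $\theta$ be good, with witness $H_\theta$. The function $H_\theta-G_N^\theta$ is nonnegative at 0, nonpositive at 1, and continuous except for jumps of size $1/N$. Its modulus is therefore at most $1/N$ at some point of $[0,1]$. Choose $j=j(\theta)\in\{1,\dots,m-2\}$ so that this point lies in $E_j$ or in a neighbor of $E_j$.

Over two adjacent intervals $E_i$, the function $H_\theta-G_\theta$ oscillates by at most $\delta/16$, by Hölder's inequality. So does $G_N^\theta-G_\theta$, by the definition of $\Omega_0$. Hence

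$$|H_\theta-G_N^\theta|\le\frac\delta8+\frac1N\quad\text{on }E_j.\tag{8}$$

Call the set of $\theta'$ that agree with $\theta$ outside coordinate $j(\theta)$ the *line* of $\theta$. For such a $\theta'$, the data sets $D_\theta$ and $D_{\theta'}$ have the same points outside $E_j$, with the same ranks. By (7) and the definition of $\Omega_0$,

$$|G_N^{\theta'}-G_N^\theta|\le\frac\delta8\quad\text{on }E_j.\tag{9}$$

From (4), (8) and (9), for large $N$,

$$H_\theta\in\mathcal H_{D_{\theta'}}\quad\text{for every }\theta'\text{ on the line of }\theta.\tag{10}$$

*Arbitrary penalties.* Suppose that two distinct good points $\theta,\theta'$ have the same line, and that $J(H_\theta)\le J(H_{\theta'})$. By (10), $H_\theta'$ is within $\eta$ of both $g_\theta$ and $g_{\theta'}$. This contradicts (7). The number of good points is thus at most the number of lines, which is $(m-2)|\Theta|/|\mathcal C|$. When $|\mathcal C|\ge1/\delta$ and $N$ is large, this is at most $|\Theta|/2$.

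*Quasi-convex penalties.* Here the line of a good point $\theta$ has two elements, $\theta$ and $\theta'$. Let $H\in\mathcal H_{D_{\theta'}}$ satisfy $J(H)\le J(H_\theta)$, and put $\bar H=(H+H_\theta)/2$. Outside $E_j$, both $H$ and $H_\theta$ meet the constraints imposed by $D_\theta$. On $E_j$, (4), (8) and (9) give $|\bar H-G_N^\theta|\le5\delta/8+1/N$. Thus $\bar H\in\mathcal H_{D_\theta}$.

Since $J(\bar H)\le J(H_\theta)$, we get $\|\bar H'-g_\theta\|_p<\eta$, and so $\|H'-g_\theta\|_p<3\eta$. In view of (10), $\mathcal E_p(D_\sigma,G_\theta)<4\eta$ for both $\sigma=\theta$ and $\sigma=\theta'$. By (3) and (7), the lines of distinct good points are disjoint. Again at most half of the points are good.

In either case, averaging over $\Theta$ gives a $\theta$ for which $\mathcal E_p(D_\theta,G_\theta)\ge\eta$ with probability at least $1/2-o(1)$.

*The first term.* This is the classical argument [2, 14]. Divide $[1/3,2/3]$ into $n$ cells of length $w$, and add to $G_0$ the sums of bumps $\psi_I$ indexed by the set in theorem 3.2. The resulting densities are $cw^{K-1}$ apart in $L_1$, hence in $L_p$. The Kullback–Leibler divergence of each sample law from that of $G_0$ is at most $CNw^{2K-2}$. This is at most $n/100$ when $w$ is a small multiple of $h$.

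By (3), the events $\{D:\mathcal E_p(D,G)<cw^{K-1}/2\}$ are disjoint as $G$ ranges over the family. By Fano's inequality [14, ch. 2], any measurable subsets of these events have average probability, each under its own $G$, at most

$$\frac{n/100+\log2}{(n/8)\log2}<\frac12$$

for large $N$. This gives the first term. ■

**Note 1:** No continuity or computability of $J$ is assumed. The theorem applies to the minimization over (1) of a Tikhonov functional, a negative entropy, a description length, or the size of a neural network representing $H$.

**Note 2:** Ties may not be broken by looking at the data. Some such restriction is necessary, since otherwise a constant penalty would admit every estimator with values in $\mathcal H_D$.

### 3.3 Convergence of the Least Mean Interpolator

Let

$$\mathcal S_B=\{H\in\mathcal G:\ H(-1)=0,\ H(2)=1,\ \|H^{(K)}\|_\infty\le B\}.$$

Define the convex penalty

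$$J_B(H)=\int x\,dH(x)=2-\int_{-1}^2H\quad\text{for }H\in\mathcal S_B,\qquad J_B(H)=\infty\quad\text{otherwise}.\tag{11}$$

It does not depend on $N$, $\delta$ or $p$. If $\mathcal S_B\cap\mathcal H_D$ is nonempty, the minimum is attained, by the Arzelà–Ascoli theorem. We call any minimizer a *least mean interpolator*.

We first construct a comparison function $T$, close to the upper edge of the band, whose derivative is close to $g$. We then show that every least mean interpolator is close to $T$. The construction uses $G$, and serves only in the proof.

Let $G\in\mathcal G_K(A)$. The upper edge is the distribution function

$$W(x)=\min\left\{1,\ \frac{NG_N(x)+1}{N+1}+\delta\right\}\ \text{ for }x\ge-1,\qquad W(x)=0\ \text{ for }x<-1.$$

Every $H\in\mathcal S_B\cap\mathcal H_D$ satisfies $H\le W$. Conversely, since $W(x_i-)\le i/(N+1)+\delta$ and $W(x_i)\ge i/(N+1)$,

$$T\in\mathcal G,\quad T\le W,\quad W-T\le\delta\text{ on }[0,1]\qquad\Longrightarrow\qquad T\in\mathcal H_D.\tag{12}$$

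Write $Z=W-G=\Delta+V$, where $\Delta=G_N-G$ and $V=W-G_N$. Then $V=0$ to the left of $-1$, and

$$V=\min\left\{1-G_N,\ \delta+\frac{1-G_N}{N+1}\right\}\quad\text{on }[-1,\infty).$$

For large $N$, $0\le V\le2\delta$ and the total variation of $V$ is at most $4\delta$.

Let $M\ge\max\{A,3\}$ be a constant, to be chosen later. Call a closed interval $I$ *rough* if $\operatorname{osc}(Z;I)>M|I|^K$, and define a local scale

$$\rho(x)=\max\left\{h,\ \sup_{I\text{ rough}}\left(|I|-\tfrac12\operatorname{dist}(x,I)\right)\right\}.$$

This function is $\frac12$-Lipschitz, and $h\le\rho\le1$. The map $x\mapsto x+\rho(x)$ is an increasing bijection, so we may define nodes $t_j$, $j\in\mathbf Z$, by

$$t_0=0,\qquad r_j=\rho(t_j),\qquad t_{j+1}=t_j+r_j.$$

On $[t_j,t_{j+1}]$ we have $r_j/2\le\rho\le3r_j/2$. In particular, neighboring $r_j$ are comparable. The interval $[t_{j-1},t_{j+1}]$ contains $t_j$ and is longer than $\rho(t_j)$, so it is not rough. Therefore

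$$\operatorname{osc}(Z;[t_{j-1},t_{j+1}])\le e_j:=M(3r_j)^K.\tag{13}$$

**Lemma 3.8** *There are a constant $C_1\ge1$, depending only on $K$, and a function $T\in\mathcal G$ with the following properties. Put $d=W-T$ and $Q_i=[t_{i-3},t_{i+4}]$. On each $[t_i,t_{i+1}]$,*

$$0\le d\le\min\{T(Q_i),\ C_1Mr_i^K\},\tag{14}$$

$$|(T-G)^{(n)}|\le C_1Mr_i^{K-n},\qquad1\le n\le K.\tag{15}$$

*Moreover $T(-1)=0$ and $T(1+4\sup\rho)=1$.*

PROOF: Constants in this proof depend only on $K$. Fix a smooth distribution function $\Lambda$ supported on $[0,1]$ with $\Lambda(1/2)=1/2$. Put

$$\Lambda_j(x)=\Lambda\big((x-t_j)/r_j\big),\qquad\phi_j=\Lambda_{j-1}-\Lambda_j.$$

The $\phi_j$ form a partition of unity. Each is supported on $[t_{j-1},t_{j+1}]$ and is at least $1/2$ on the first half of $[t_j,t_{j+1}]$. The sets $\{\phi_j>s\}$ are intervals, so integrating over $s\in(0,1)$ and using (13) gives

$$\left|\int_{(-\infty,x]}\phi_j\,dZ\right|\le e_j\quad\text{for all }x.\tag{16}$$

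Let $\mu_j=\int\phi_j\,dG$ and $\omega_j=\int\phi_j\,dW$, so that $|\omega_j-\mu_j|\le e_j$. Lemma 3.4, applied to the first half of $[t_j,t_{j+1}]$, gives

$$|G^{(n)}|\le Cr_j^{-n}(\mu_j+e_j)\quad\text{on }[t_{j-1},t_{j+3}],\qquad1\le n\le K.\tag{17}$$

For a constant $\Gamma\ge1$ put

$$\alpha_j=(1-\Gamma e_j/\mu_j)_+,\qquad\beta_j=\omega_j-\alpha_j\mu_j,$$

with $\alpha_j=0$ if $\mu_j=0$. Then $(1-\alpha_j)\mu_j=\min\{\mu_j,\Gamma e_j\}$. Considering the cases $\alpha_j=0$ and $\alpha_j>0$, we find

$$0\le\beta_j\le\omega_j,\qquad\big|\beta_j-\min\{\mu_j,\Gamma e_j\}\big|\le e_j.\tag{18}$$

Define

$$T(x)=\sum_j\left(\alpha_j\int_{-\infty}^x\phi_j\,dG+\beta_j\Lambda_{j+2}(x)\right).$$

The $j$-th term is nondecreasing and places mass $\omega_j$ in $[t_{j-1},t_{j+3}]$. Only finitely many $\omega_j$ are nonzero, and their sum is 1. Hence $T\in\mathcal G$. Since $W(1)=1$, we also have $T(1+4\sup\rho)=1$.

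For $x\in[t_i,t_{i+1}]$,

$$d(x)=\beta_{i-2}\big(1-\Lambda_i(x)\big)+\beta_{i-1}+\sum_{j=i}^{i+1}\int_{(-\infty,x]}\phi_j\,(dW-\alpha_j\,dG).\tag{19}$$

By (16), the integral with index $j$ lies between $-e_j$ and $(\Gamma+1)e_j$. It is at most $\omega_j$, and it is nonnegative if $\alpha_j=0$.

Thus $d(x)\ge0$ if $\alpha_i=\alpha_{i+1}=0$. Otherwise $G([t_{i-1},t_{i+2}])\ge c\Gamma e_i$, whereas (17) bounds the same mass by $C(\mu_{i-1}+e_{i-1})$. By (18), $\beta_{i-1}\ge(c\Gamma-C)e_i$. Fix $\Gamma$ so large that this is at least $e_i+e_{i+1}$. Then $d(x)\ge0$ in this case too. By continuity, $T\le W$ implies $T(-1)=0$.

Equation (19) also gives $d(x)\le Ce_i$ and $d(x)\le\omega_{i-2}+\dots+\omega_{i+1}\le T(Q_i)$. This proves (14). Finally,

$$T'-g=\sum_j\big(\beta_j\Lambda_{j+2}'-(1-\alpha_j)\phi_jg\big).$$

Both $\beta_j$ and $(1-\alpha_j)(\mu_j+e_j)$ are at most $(\Gamma+1)e_j$. Leibniz's rule and (17) now give (15). ■

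**Lemma 3.9** *There are constants $M$ and $B_0$, depending only on $K$ and $A$, such that for large $N$ the following holds on an event $\Omega$ of probability at least $1-1/N$:*

$$\sup\rho\le\ell\qquad\text{and}\qquad T\in\mathcal S_{B_0/2}\cap\mathcal H_D.$$

PROOF: Let $\kappa\in(0,1]$ be a constant, and divide the line into closed cells of length $\kappa\ell$. Let $\Omega$ be the event that $\Delta$ oscillates by at most $(\kappa\ell)^K/3$ on each cell. By lemma 3.5 and (2),

$$P[\Omega^c]\le C\ell^{-1}\exp(-cN\ell^{2K-1})\le1/N$$

for large $N$. Adding oscillations over cells shows that, on $\Omega$,

$$\operatorname{osc}(\Delta;I)\le|I|^K\quad\text{whenever }|I|\ge\kappa\ell.\tag{20}$$

Since $0\le V\le2\ell^K$ and $M\ge3$, no interval of length at least $\ell$ is rough. Hence $\rho\le\ell$.

We need a better bound near $[0,1]$. If $1-G_N(x)<\delta$, then (20) gives $G([x,x+\ell])\le2\delta$. By lemma 3.4, $g(x)\le C_2\ell^{K-1}$, where $C_2$ depends only on $K$ and $A$.

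On $(-1,\infty)$, $V$ exceeds $\min\{1-G_N,\delta\}$ by an amount between 0 and $1/N$. The latter function is constant until it reaches the half-line $\{1-G_N<\delta\}$. There it jumps by at most $1/N$, and thereafter it equals $1-G_N$. For $I\subset(-1,\infty)$ with $|I|\ge\kappa\ell$, it follows that

$$\operatorname{osc}(Z;I)\le2|I|^K+C_2\ell^{K-1}|I|+\frac2N\le(3+C_2\kappa^{1-K})|I|^K$$

for large $N$. Now choose

$$\kappa=\frac1{C_1(A+3+C_2)},\qquad M=(A+3+C_2)\kappa^{1-K}.$$

Every rough interval of length at least $\kappa\ell$ then meets $(-\infty,-1]$ and is shorter than $\ell$. So $\rho\le\kappa\ell$ on $[-1/2,\infty)$ for large $N$. By (14), $d\le C_1M\kappa^K\delta=\delta$ on $[0,1]$, and (12) gives $T\in\mathcal H_D$. By (15) and the last assertion of lemma 3.8, $T\in\mathcal S_{B_0/2}$ with $B_0=2(A+C_1M)$. ■

Comparing the mean of a minimizer $H$ with that of $T$ controls only $\|H-T\|_1$. To obtain more, we move $H$ towards $T$ near the places where they differ most. The cutoff used for this must preserve both monotonicity and the bound on $H^{(K)}$, either of which may be tight. It will therefore decay exponentially, and only where $H$ or $T$ has mass.

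Let $\mathcal I$ be the set of $i$ for which $[t_i,t_{i+1}]$ meets $[-1,2]$.

**Lemma 3.10** *Let $B\ge B_0$ and let $N$ be large. On $\Omega$, every least mean interpolator $H$ satisfies, for all $a>0$,*

$$\operatorname{meas}\big\{x:\ |H'(x)-T'(x)|>Ca^{K-1}\big\}\le Ca^{-K}\sum_{i\in\mathcal I:\ r_i>ca}r_i^{K+1}.\tag{21}$$

PROOF: Put $u=T-H$ and $S=T+H$. Their $K$-th derivatives are bounded by $2B$. Since $H\le W$, we have $u\ge-d$. Both $u$ and $d$ vanish outside $[-1,2]$.

Let $I_k=[ka,(k+1)a]$, and let $I_k^*$ be the union of $I_k$ and its two neighbors. Call $I_k$ *marked* if $\sup_{I_k}|u|>a^K$, and let $n$ be the number of marked cells. Lemma 3.4 gives

$$|u^{(i)}|\le Ca^{K-i}\quad(0\le i\le K)\qquad\text{on unmarked cells},\tag{22}$$

$$\int_{I_k}|u|\ge ca^{K+1}\qquad\text{for marked cells}.\tag{23}$$

For (23), apply the lemma with $i=0$ to a subinterval that contains a point where $|u|>a^K$, and whose length is a sufficiently small multiple of $a$. By (22), the left side of (21) is at most $na$. We may assume $n\ge1$.

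*The cutoff.* Fix a smooth $\varphi$ supported in $(-1,2)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[0,1]$. Define a nondecreasing function $\tau$ by $\tau(0)=0$ and

$$\tau'(x)=S'(x)\sum_k\frac{\varphi(x/a-k)}{a^K+S(I_k)}.$$

By lemma 3.4, $|S^{(i)}|\le Ca^{-i}(a^K+S(I_k))$ on $I_k^*$ for $1\le i\le K$. Consequently

$$\tau'\le\frac{3S'}{a^K},\qquad|\tau^{(i)}|\le Ca^{-i}\ \ (1\le i\le K),\qquad\tau(I_k)\ge\frac12\min\left\{1,\frac{S(I_k)}{a^K}\right\}.\tag{24}$$

Fix a smooth nondecreasing $\Psi$ with $\Psi(y)=y$ for $y\le1/4$ and $\Psi(y)=1$ for $y\ge1/2$. For a constant $\eta\in(0,1]$, put

$$Y(x)=\sum_{I_k\text{ marked}}\operatorname{sech}\big(\eta(\tau(x)-\tau(ka))\big),\qquad\chi=\Psi(Y).$$

Then $0<\chi\le\min\{1,4Y\}$. Each derivative of $\operatorname{sech}$ is bounded by a multiple of $\operatorname{sech}$, and $y^i|\Psi^{(i)}(y)|\le C\Psi(y)$ for $y>0$. The chain rule and (24) therefore give

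$$|\chi^{(i)}|\le C\eta a^{-i}\chi\ \ (1\le i\le K),\qquad|\chi'|\le C\eta\,\chi S'/a^K,\tag{25}$$

with $C$ independent of $\eta$. On a marked cell $Y\ge\operatorname{sech}(C\eta)$. Thus, for small $\eta$, $\chi=1$ on a neighborhood of every marked cell.

*The perturbation.* We claim that $\tilde H=H+\chi u/2$ belongs to $\mathcal S_B\cap\mathcal H_D$ when $\eta$ is a small enough constant. It lies between $H$ and $T$, so it meets the constraints at the data points and outside $(-1,2)$.

The derivatives of $\chi$ vanish on marked cells, and (22) applies on the others. By (25), $|\chi'u|\le\chi S'$ for small $\eta$. Hence

$$\tilde H'=\left(1-\frac\chi2\right)H'+\frac\chi2T'+\frac{\chi'u}2\ge\frac{\chi S'-|\chi'u|}2\ge0.$$

In the same way, Leibniz's rule gives

$$|\tilde H^{(K)}|\le\left(1-\frac\chi2\right)B+\frac\chi2\cdot\frac B2+C\eta\chi\le B$$

for small $\eta$. This proves the claim, and we now fix $\eta$.

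Since $H$ has the least mean, $\int\chi u\le0$. Together with $u\ge-d$ and (23), this yields

$$c\,na^{K+1}\le\int\chi|u|\le2\int\chi d.\tag{26}$$

*The right side of (26).* By (25), $\chi$ varies by at most a constant factor on each $I_k^*$. Using (24) and the integrability of $\operatorname{sech}$, we obtain

$$\sum_k\Big(\sup_{I_k^*}\chi\Big)\min\{a^K,S(I_k^*)\}\le Ca^K\int\chi\,\tau'\le Ca^K\int Y\tau'\le Cna^K.\tag{27}$$

Let $\gamma\in(0,1]$, and split $\int\chi d$ over the intervals $[t_i,t_{i+1}]$, $i\in\mathcal I$. Consider first the indices with $|Q_i|\le\gamma a$, grouped according to a cell $I_k$ that contains $t_i$. Within such a group, $Q_i\subset I_k^*$ and $r_i\le\gamma a$. The $Q_i$ have bounded overlap, so $\sum T(Q_i)\le CS(I_k^*)$. Also $\sum r_i^K\le(3a)^K$. By (14), the group contributes at most

$$C\gamma a\Big(\sup_{I_k^*}\chi\Big)\min\{a^K,S(I_k^*)\}.$$

By (27), all the groups together contribute at most $C\gamma na^{K+1}$. Fix $\gamma$ so small that this can be absorbed into the left side of (26).

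Each remaining index has $r_i>ca$, because $|Q_i|\le Cr_i$. By (14), it contributes at most $Cr_i^{K+1}$. Hence

$$na^{K+1}\le C\sum_{i\in\mathcal I:\ r_i>ca}r_i^{K+1},$$

which proves (21). ■

We can now match the lower bound.

**Theorem 3.11 ($L_p$ convergence of the least mean interpolator)** *Assume (2) and $K/(K-1)<p\le\infty$. There is a constant $B_0=B_0(K,A)$ such that, for every fixed $B\ge B_0$ and large $N$,*

$$R_p(J_B)\le C\left(N^{-\frac{K-1}{2K-1}}+\delta^{\frac{K-1+1/p}{K}}\right).\tag{28}$$

PROOF: The complement of $\Omega$ contributes at most $1/N\le h^{2K-2}$ to the squared risk. On $\Omega$, let $H$ be any least mean interpolator.

For $p=\infty$, take $a=\ell/c$ in (21), so that the sum is empty. Together with (15), this gives $\|H'-g\|_\infty\le C\ell^{K-1}$, as required.

Let $p<\infty$ and put $s=p(K-1)$, so that $s>K$. Multiply (21) by $a^{s-1}$ and integrate over $a$. This gives

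$$\|H'-T'\|_p^p\le C\sum_{i\in\mathcal I}r_i^{K+1}\int_0^{r_i/c}a^{s-K-1}\,da\le C\sum_{i\in\mathcal I}r_i^{s+1}.$$

By (15), $\|T'-g\|_p^p$ obeys the same bound. Therefore

$$\mathcal E_p(D,G)\le C\left(\int_{-2}^3\rho^s\right)^{1/p}\quad\text{on }\Omega.\tag{29}$$

It remains to estimate $\rho$. For $f=\Delta$ or $f=V$, let $\rho_f(x)$ be the largest $a\in\{h,2h,4h,\dots\}$ such that

$$\operatorname{osc}(f;[x-6a,x+6a])>a^K,$$

and let $\rho_f(x)=0$ if there is none. Suppose that $I$ is rough and $|I|-\frac12\operatorname{dist}(x,I)>h$. Then $a<|I|\le2a$ for one of these values of $a$, and $I\subset[x-6a,x+6a]$. Since $M\ge2$, either $\Delta$ or $V$ oscillates by more than $a^K$ there. Hence

$$\rho\le h+2\rho_\Delta+2\rho_V.$$

Only values $a<1$ can occur in $\rho_\Delta$. As $g$ is bounded, lemma 3.5 gives

$$P[\rho_\Delta(x)=2^nh]\le4\exp\big(-c\,2^{n(2K-1)}\big).$$

Thus $\langle\rho_\Delta(x)^b\rangle_D\le C_bh^b$ for every $b>0$. By the inequalities of Hölder and Jensen,

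$$\left\langle\Big(\int_{-2}^3\rho_\Delta^s\Big)^{2/p}\right\rangle_D\le Ch^{2K-2}.$$

The bound on the total variation of $V$ gives $\int\operatorname{osc}(V;[x-6a,x+6a])\,dx\le48a\delta$. The set $\{\rho_V=a\}$ therefore has measure at most $48\delta a^{1-K}$, and it is empty unless $a^K<2\delta$. Summing a geometric series,

$$\int\rho_V^s\le C\delta\,\ell^{s+1-K}=C\ell^{s+1}.$$

Substituting into (29) gives $R_p(J_B)\le C(h^{K-1}+\ell^{K-1+1/p})$, which is (28). ■

**Note 3:** The truncation in $R_p$ is immaterial here. If the estimate is set to $G_0$ when $\mathcal S_B\cap\mathcal H_D$ is empty, its error is always bounded by a constant. Hence (28) also holds for its ordinary root mean squared $L_p$ error.

**Note 4:** Lemma 3.9 also bounds the error of the smoothest interpolator. On $\Omega$, an interpolator within $\epsilon$ of the smoothest satisfies $\|H^{(K)}\|_\infty\le B_0/2+\epsilon$, and $\|H-T\|_\infty\le2\delta+2/N$ by (4). Lemma 3.4 with $r=\ell$, together with (15), gives $\|H'-g\|_\infty\le C\delta^{1-1/K}$. The same bound holds in every $L_p$, because $H$ has mass $O(\delta)$ outside $[0,1]$. With theorem 3.6, this gives the first row of the table in section 2.

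### 3.4 The Best Attainable Rate

**Corollary 3.12** *Let $A\ge A_0+1$ and $B\ge B_0(K,A)$. Under (2), for $K/(K-1)<p\le\infty$,*

$$\inf_{J\text{ quasi-convex}}R_p(J)\ \asymp\ R_p(J_B)\ \asymp\ N^{-\frac{K-1}{2K-1}}+\delta^{\frac{K-1+1/p}{K}}.$$

*The infimum over all penalties is smaller by at most a factor $C(\log N)^{(1-1/K)(1-1/p)}$.*

*In particular, let $\delta=\nu\sqrt{\log\log N/2N}$ with $\nu>0$ fixed, and put $p^*=2+1/(K-1)$.*

- *For $1\le p<p^*$, $J_B$ attains the minimax rate $N^{-(K-1)/(2K-1)}$. Its MISE is $O(N^{-(2K-2)/(2K-1)})$.*
- *For $p>p^*$, $\inf_JR_p(J)=N^{-(K-1+1/p)/(2K)+o(1)}$, where the infimum is over all penalties. This misses the minimax rate by a power of $N$.*
- *For $p=\infty$, the best squared risk of a quasi-convex penalty is of exact order $(\log\log N/N)^{1-1/K}$.*

PROOF: Combine theorems 3.7 and 3.11. The exponents $(K-1+1/p)/(2K)$ and $(K-1)/(2K-1)$ agree exactly at $p=p^*$. For $p\le K/(K-1)$, use Hölder's inequality on $[-1,2]$ and the result for an exponent between $K/(K-1)$ and $p^*$. ■

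**Note 5:** The MISE bound carries over to the weighted error $\int(H'-g)^2\,dF$ of [9] whenever $F$ has a bounded density, and in particular for $F=G$. By the last item, the uniform bound underlying the proof in [9] cannot be improved by any quasi-convex penalty, even by removing the factor $\log\log N$.

**Note 6:** For $\delta=\nu/\sqrt N$, the minimax rate is also attained at $p=p^*$. Thus some penalty attains the minimax rate over a Kolmogorov–Smirnov band if and only if $p\le2+1/(K-1)$.

**Note 7:** We have not determined whether a non-convex penalty can actually gain the logarithmic factor that theorem 3.7 allows.

## 4 Implementation

The least mean interpolator solves an infinite-dimensional linear program. Write

$$H(x)=\int_{-1}^x\frac{(x-t)^{K-1}}{(K-1)!}\,v(t)\,dt,\qquad-1\le x\le2.$$

One maximizes $\int_{-1}^2H$ subject to $|v|\le B$, $H'\ge0$, the constraints in (1), $H(2)=1$, and $H^{(i)}(2)=0$ for $1\le i<K$. The objective and all the constraints are linear in $v$.

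No bandwidth appears in this program: the scale $N^{-1/(2K-1)}$ arises from contact with the edge of the band. The method does require an interval containing the support and an upper bound on $A$, neither of which is needed for the smoothest interpolator. Our results are asymptotic and concern exact minimizers. We have not analyzed discretizations of the program or tested it numerically.
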